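\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\av}{av}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\begin{frontmatter}
\title{Polarized maximum likelihood estimator of $p$ linear drift parameters from $p$ independent trajectories always obeys a Gaussian error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a stochastic differential equation whose drift is linear in $p$ unknown parameters. From $m\ge p$ independent trajectories, each stopped by its own rule, we construct an explicit modification of the maximum likelihood estimator. On the event that the information of each trajectory reaches a preassigned level, its normalized error has Gaussian tails, with constants depending only on $p$. For $m\ge p+1$ no level has to be preassigned. No ergodicity, moment or eigenvalue ratio condition is used. With $p-1$ trajectories there are models in which every estimator loses a logarithm of the condition number. A sequential version of the estimator is strongly consistent whenever each of $m\ge p$ trajectories has infinite information in every fixed direction.
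\end{abstract}

\begin{keyword}
Vector drift parameter\sep independent trajectories\sep mixed discriminant\sep self-normalized inequality\sep strong consistency
\MSC[2020] 62M05 \sep 62F12 \sep 62L12 \sep 60G44
\end{keyword}
\end{frontmatter}

\section{Introduction}

Estimation of one linear drift parameter is well understood, see the books \cite{ls}, \cite{kut}. The error of the maximum likelihood estimator is a scalar martingale divided by its quadratic characteristic. It therefore has Gaussian tails once the information exceeds a given level, and it tends to zero when the information diverges. Mishura \cite{mish} showed that this divergence is automatic for a scalar homogeneous diffusion with drift $\theta a(x)$, $a\not\equiv0$, under local integrability conditions.

For $p\ge2$ parameters the information is a matrix and both conclusions fail. The consistency theorem of Lai and Wei \cite{lw} requires $\log\lambda_{\max}=o(\lambda_{\min})$, and their example shows that this cannot be dropped. General confidence sets contain a log-determinant \cite{dls}, \cite{aps}, and the sequential procedure of \cite{gk} restricts the growth of $\lambda_{\max}$. Khamaru et al.\ \cite{kham} proved that no estimator avoids a logarithmic loss in adaptive regression. Chen et al.\ \cite{chen} proved that least squares admits no nontrivial scale-invariant bound for $p\ge2$ in general.

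Independent trajectories are known to help under further conditions. Tu, Frostig and Soltanolkotabi \cite{tu} recover the rate of independent data from $m\gtrsim p$ identically distributed trajectories that satisfy a small-ball condition. General robust methods \cite{bb} bound a Hellinger distance, which is informative when $m$ is a large multiple of the dimension.

We show that exactly $p$ independent trajectories remove the logarithm, with no condition on their behavior. Our estimator $\tilde\theta$ is obtained by expanding Cramer's rule for the maximum likelihood estimator and deleting every term in which a trajectory occurs twice. For $m\ge p+1$ it satisfies
\begin{equation}\label{intro}
P\big(H|\tilde\theta-\theta|^2>24p^2x\big)\le 2^pe^{-x},\qquad x\ge1,
\end{equation}
where $H$ is the smallest eigenvalue of the pooled observed information left after the least favorable deletion of $p$ trajectories. If a lower level for the information is fixed in advance, only $p-1$ trajectories have to be deleted, so $m=p$ suffices. For $m=p-1$ no estimator has such a bound. We also extend the strong consistency theorem of \cite{mish} to all dimensions of the state and of the parameter, using $p$ trajectories and assuming that the information diverges in each fixed direction. The standard estimator does not have these properties for any number of trajectories.

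The construction draws on several older ideas. Jacobi \cite{jac} wrote least squares as a determinant-weighted average of exact fits. Multiplication by the adjugate is used in \cite{drem} to obtain scalar regressions. Instruments built from the other observations appear in jackknife instrumental variables \cite{aik}, and averaging over random subsets is a standard decoupling device \cite{dg}. Mixed discriminants are classical, see \cite{bap}. To our knowledge the estimator and its bounds are new. We do not claim that the powers of $p$ in the bounds are optimal, and direct evaluation of the estimator takes time exponential in $p$.

Section 2 defines the estimator and Section 3 proves the error bounds. Strong consistency is treated in Section 4 and the lower bound in Section 5. Section 6 contains examples.

\section{Preliminaries}

Let $X$ be a weak solution on $[0,\infty)$ of the equation
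\begin{equation}\label{sde}
X_t=X_0+\int_0^t\big(a_0(X_s)+a(X_s)\theta\big)ds+\int_0^tb(X_s)dW_s .
\end{equation}
Here $X_t\in\R^n$, $W$ is a multidimensional Wiener process, $\theta\in\R^p$ is unknown, and the coefficients are measurable. Suppose that $a=bb^\top c$ for a measurable $n\times p$ matrix function $c$, and put $d=c^\top a$. In the scalar case $c=a/b^2$ and $d=a^2/b^2$. We assume that $\int_0^t\tr d(X_s)ds<\infty$ a.s.\ for all $t$, and denote
\[
A(t)=\int_0^td(X_s)ds,\qquad Z(t)=\int_0^tc^\top(X_s)\big(dX_s-a_0(X_s)ds\big).
\]
Then $Z(t)=A(t)\theta+M(t)$, where $M$ is a continuous local martingale with quadratic characteristic $A$.

We observe $m\ge p$ independent trajectories, each up to a finite stopping time of its own. They share the parameter $\theta$, but their coefficients and initial values may differ. Let $A_i$ and $Z_i=A_i\theta+M_i$ be the terminal values for the $i$th trajectory. The standard maximum likelihood estimator is $\hat\theta=(\sum A_i)^{-1}\sum Z_i$. Since an exponential local martingale is a supermartingale, the following condition holds. It is all that Section 3 uses.

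\begin{itemize}
\item[$(A)$] The pairs $(M_i,A_i)$ are independent, the matrices $A_i$ are nonnegative definite, and $E\exp\{u^\top M_i-\frac12u^\top A_iu\}\le1$ for all $u\in\R^p$.
\end{itemize}

We write $\preceq$ for the order of symmetric matrices, $I$ for the identity, and $\|u\|_\Gamma^2=u^\top\Gamma u$. For $L\subset\{1,\dots,m\}$, let $\bar L$ be its complement and $A_L=\sum_{i\in L}A_i$. The sums $M_L$ and $Z_L$ are defined in the same way. The letter $J$ always denotes a subset with exactly $p-1$ elements.

For symmetric $p\times p$ matrices $G_i$, let $\mathsf D(G_1,\dots,G_p)$ be the coefficient of $z_1\cdots z_p$ in $\det\sum z_iG_i$. Let $\mathsf Q(G_1,\dots,G_{p-1})$ be the coefficient of $z_1\cdots z_{p-1}$ in the adjugate $\adj\sum z_iG_i$, with $\mathsf Q=1$ for $p=1$. These are the polarizations of the determinant and of the adjugate, so they are symmetric and multilinear. If $G_i=f_if_i^\top$, then
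\[
\mathsf D=\det(f_1,\dots,f_p)^2,\qquad \mathsf Q=qq^\top,\quad\text{where } q^\top u=\det(f_1,\dots,f_{p-1},u).
\]
Decomposing the arguments into matrices of rank one, we see that $\mathsf D$ and $\mathsf Q$ are nonnegative and nondecreasing on nonnegative definite arguments, and that
\begin{equation}\label{trace}
\tr\big(\mathsf Q(G_1,\dots,G_{p-1})G_p\big)=\mathsf D(G_1,\dots,G_p).
\end{equation}

Denote
\[
Q_J=\mathsf Q(A_i,\,i\in J),\qquad D=\sum_{|K|=p}\mathsf D(A_i,\,i\in K),\qquad T_J=\tr(Q_JA_{\bar J}).
\]
In the identity $\adj(S)S=\det(S)I$ with $S=\sum z_iA_i$, add up the coefficients of all square-free monomials. This gives
\begin{equation}\label{cramer}
\sum_JQ_JA_{\bar J}=DI,\qquad \sum_JT_J=pD .
\end{equation}
On the event $D>0$ define the \emph{polarized estimator} and its normalizing matrix by
\begin{equation}\label{est}
\tilde\theta=\frac1D\sum_JQ_JZ_{\bar J}=\theta+\frac1D\sum_JQ_JM_{\bar J},
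\qquad \Sigma=\frac1D\sum_JQ_J .
\end{equation}
The second expression for $\tilde\theta$ follows from \eqref{cramer}, which also shows that $\Sigma$ is invertible. Put $\tilde\theta=0$ if $D=0$. The point of \eqref{est} is that $Q_J$ is independent of $(M_{\bar J},A_{\bar J})$.

For $p=1$ we have $\tilde\theta=\hat\theta$. For $p=m=2$,
\[
\tilde\theta=\frac{\adj(A_2)Z_1+\adj(A_1)Z_2}{\tr(\adj(A_1)A_2)} .
\]
For $m\ge p+1$ we also use the enlarged matrix
\[
\Sigma_*=\frac1D\sum_{J:\,Q_J\ne0}\frac{Q_J}{\pi_J},\qquad
\pi_J=1-\sum_{i\notin J}\Big(\frac{\tr(Q_JA_i)}{T_J}\Big)^2 .
\]
If all $A_i$ equal one invertible matrix $G$, then $\tilde\theta=\hat\theta$, $\Sigma^{-1}=(m-p+1)G$ and $\Sigma_*^{-1}=(m-p)G$. The next lemma gives the corresponding general bounds. It is purely algebraic, so $\Gamma$ may be random in it.

\begin{lemma}\label{alg}
Let $\Gamma$ be positive definite.

(1) If $A_{\bar J}\succeq\Gamma$ for all $J$, then $D>0$ and $\tr(\Gamma\Sigma)\le p$.

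(2) If $m\ge p+1$ and $A_{\bar K}\succeq\Gamma$ whenever $|K|=p$, then $\Sigma_*$ is well defined and $\tr(\Gamma\Sigma_*)\le p$.

(3) If all $A_i$ are invertible, then $(m-p+1)\,v^\top\Sigma v\le\max_iv^\top A_i^{-1}v$ for every $v\in\R^p$.
\end{lemma}

\begin{proof}
(1) Let $\Delta_K$ be the value of $\mathsf D$ at the matrices $A_i$, $i\in K$, and $p-|K|$ copies of $I$. Then $\Delta_\emptyset=p!$, and for $|K|<p$ multilinearity and monotonicity give $\sum_{i\notin K}\Delta_{K\cup\{i\}}\ge\lambda_{\min}(\Gamma)\Delta_K$. By induction, $D>0$. Further, $pD=\sum_JT_J\ge\sum_J\tr(Q_J\Gamma)=D\tr(\Gamma\Sigma)$.

(2) By (1), $D>0$. If $Q_J\ne0$, then $T_J\ge\tr(Q_J\Gamma)>0$ and
\[
\pi_JT_J^2=\sum_{i\notin J}\tr(Q_JA_i)\,\tr\big(Q_JA_{\overline{J\cup\{i\}}}\big)\ge T_J\tr(Q_J\Gamma).
\]
Hence $\pi_J>0$ and $\tr(Q_J\Gamma)/\pi_J\le T_J$. It remains to sum over $J$.

(3) Scale $v$ so that the maximum equals $1$. Then all matrices $A_i-vv^\top$ are nonnegative definite. Substitute them for $A_i$ in the definition of $D$ and expand. Terms that contain $vv^\top$ twice vanish, so \eqref{trace} gives $0\le D-(m-p+1)\sum_Jv^\top Q_Jv$.
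\end{proof}

\section{Gaussian bounds for the polarized estimator constructed from independent trajectories}

Condition $(A)$ is assumed throughout this section. Denote
\[
C=\min\Big\{2^p,\;2\binom m{p-1}\Big\}.
\]
Thus $C\le2p$ for $m=p$, and $C\le p(p+1)$ for $m=p+1$.

\begin{lemma}\label{exp}
Let a pair $(M,A)$ satisfy the inequality in $(A)$. Then for any nonrandom $p\times p$ matrix $R$
\[
E\exp\{|RM|-\tr(RAR^\top)\}\le2 .
\]
\end{lemma}

\begin{proof}
Let $g$ be a standard normal vector independent of $(M,A)$. Taking $u=\pm\sqrt2R^\top g$ and adding, we get
\[
E\exp\{\sqrt2\,|g^\top RM|-g^\top RAR^\top g\}\le2 .
\]
Apply Jensen's inequality in $g$. The mean of the exponent over $g$ is $\frac2{\sqrt\pi}|RM|-\tr(RAR^\top)$, and $2/\sqrt\pi>1$.
\end{proof}

For a given $J$, let $\av_L$ denote the arithmetic mean over all subsets $L\subset\bar J$. The following lemma makes our constants independent of $m$.

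\begin{lemma}\label{avg}
For disjoint $J$ and $L$, let the matrix $R_{J,L}$ and the number $w_{J,L}\ge0$ be measurable functions of the pairs $(M_i,A_i)$, $i\notin L$. Let $w$ be a random variable such that $\sum_{J\subset\bar L}w_{J,L}\le w$ for every $L$. Put
\[
\xi_{J,L}=|R_{J,L}M_L|-\tr(R_{J,L}A_LR_{J,L}^\top),\qquad
\Xi=\frac1w\sum_J\av_L\,w_{J,L}e^{\xi_{J,L}},
\]
with $\Xi=0$ if $w=0$. Then $E\Xi\le C$.
\end{lemma}

\begin{proof}
By independence, $(M_L,A_L)$ satisfies the inequality in $(A)$ conditionally on the pairs outside $L$. So the conditional expectation of $e^{\xi_{J,L}}$ is at most $2$ by Lemma \ref{exp}. Since $w_{J,L}\le w$, we get $E\Xi\le2\binom m{p-1}$.

For the other bound, put $w_L=\sum_{J\subset\bar L}w_{J,L}$. Changing the order of summation,
\[
\Xi\le2^{p-1-m}\sum_L\mathbf 1_{\{w_L>0\}}\sum_{J\subset\bar L}\frac{w_{J,L}}{w_L}\,e^{\xi_{J,L}} .
\]
For fixed $L$ the weights in the inner sum add up to one and depend only on the pairs outside $L$. Each of the $2^m$ terms therefore has expectation at most $2$, and $E\Xi\le2^p$.
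\end{proof}

\begin{theorem}\label{level}
Let $m\ge p$ and let $(A)$ hold. For any nonrandom nonnegative definite matrix $\Gamma\ne0$ and any $\rho,x>0$
\[
P\Big(D>0,\ \tr(\Gamma\Sigma)\le\rho^2,\ \|\tilde\theta-\theta\|^2_\Gamma\ge8p\rho^2x\Big)\le Ce^{-x}.
\]
\end{theorem}

\begin{proof}
Put $c_J=\tr(\Gamma Q_J)$ and $\lambda=\rho\sqrt{2x/p}$. Apply Lemma \ref{avg} with
\[
w_{J,L}=c_J,\qquad w=\sum_Jc_J,\qquad R_{J,L}=\lambda c_J^{-1}\Gamma^{1/2}Q_J ,
\]
where $R_{J,L}=0$ if $c_J=0$. Since $Q_J^{1/2}\Gamma Q_J^{1/2}\preceq c_JI$, we have $Q_J\Gamma Q_J\preceq c_JQ_J$. Therefore
\[
c_J\xi_{J,L}\ge\lambda\|Q_JM_L\|_\Gamma-\lambda^2\tr(Q_JA_L).
\]
This also holds for $c_J=0$, because then $\Gamma^{1/2}Q_J=0$.

Note that $\av_LM_L=\frac12M_{\bar J}$ and $\av_LA_L=\frac12A_{\bar J}$. On the event $D>0$, the triangle inequality, \eqref{cramer} and \eqref{est} give
\[
\sum_J\av_L\,c_J\xi_{J,L}\ge\frac D2\big(\lambda\|\tilde\theta-\theta\|_\Gamma-\lambda^2p\big).
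\]
On the same event $w=D\tr(\Gamma\Sigma)>0$. By Jensen's inequality with the weights $c_J/w$,
\[
\Xi\ge\exp\Big\{\frac{\lambda\|\tilde\theta-\theta\|_\Gamma-\lambda^2p}{2\tr(\Gamma\Sigma)}\Big\}.
\]
On the event in the statement, the numerator is at least $2\rho^2x$ and the denominator is at most $2\rho^2$. So $\Xi\ge e^x$ there, and Markov's inequality completes the proof.
\end{proof}

The choice $\Gamma=vv^\top$ bounds the error of one linear functional in terms of $v^\top\Sigma v$, which is controlled by Lemma \ref{alg}(3). The choice $\Gamma=HI$, $\rho^2=p$ and Lemma \ref{alg}(1) give the following statement.

\begin{corollary}\label{cor}
Let $m\ge p$, let $(A)$ hold, and let $H>0$ be nonrandom. Then
\[
P\big(A_{\bar J}\succeq HI\text{ for all }J,\ \ H|\tilde\theta-\theta|^2\ge8p^2x\big)\le Ce^{-x},\qquad x>0 .
\]
In particular, let each of $p$ trajectories be stopped when the smallest eigenvalue of its information reaches $H$. If these times are a.s.\ finite, then
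\[
E|\tilde\theta-\theta|^2\le\frac{8p^2(1+\log 2p)}{H}.
\]
\end{corollary}

The last inequality follows by integrating the tail. It is a vector analogue of the scalar sequential plan in \cite{ls}.

When $m=p=1$, the law of the iterated logarithm shows that the level $H$ cannot be chosen from the data. With one more trajectory this restriction disappears, as our main inequality shows.

\begin{theorem}\label{free}
Let $m\ge p+1$, let $(A)$ hold, and put $H=\min_{|K|=p}\lambda_{\min}(A_{\bar K})$. Then for any $x\ge1$
\[
P\Big(H>0,\ (\tilde\theta-\theta)^\top\Sigma_*^{-1}(\tilde\theta-\theta)>24px\Big)\le Ce^{-x}.
\]
Consequently, $P(H|\tilde\theta-\theta|^2>24p^2x)\le Ce^{-x}$.
\end{theorem}

\begin{proof}
For $L\subset\bar J$ write $L'=\bar J\setminus L$. The trajectories in $J$ supply the matrix $Q_J$, and those in $L'$ supply the scale at which $M_L$ is tested. Namely, apply Lemma \ref{avg} with
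\[
w_{J,L}=\tr(Q_JA_{L'}),\qquad w=pD,\qquad R_{J,L}=\big(xQ_J/w_{J,L}\big)^{1/2},
\]
where $R_{J,L}=0$ if $w_{J,L}=0$. The condition on $w$ follows from \eqref{cramer}. Since $P(\Xi>e^x)\le Ce^{-x}$, it suffices to bound the error on the event $\{H>0,\ \Xi\le e^x\}$. Below, $J$ runs over the sets with $Q_J\ne0$. For them $T_J>0$ and $\pi_J>0$ by the proof of Lemma \ref{alg}(2).

We have $w_{J,L}+w_{J,L'}=T_J$. Suppose that both summands are positive, and put $r_{J,L}=(w_{J,L}e^{\xi_{J,L}-x})^{1/2}$. The definition of $\xi_{J,L}$ and the inequalities $z\le e^{z/2}$, $x\ge1$ give
\[
|Q_J^{1/2}M_L|=\sqrt{\frac{w_{J,L}}x}\Big(\frac{xT_J}{w_{J,L}}+\xi_{J,L}-x\Big)\le T_J\sqrt{\frac x{w_{J,L}}}+r_{J,L}.
\]
Add the same inequality for $L'$, and multiply by $\sqrt{w_{J,L}w_{J,L'}}/T_J$, which is at most $\frac12$. We obtain
\begin{equation}\label{split}
\frac{\sqrt{w_{J,L}w_{J,L'}}}{T_J}\,|Q_J^{1/2}M_{\bar J}|\le\sqrt{2xT_J}+\frac{r_{J,L}+r_{J,L'}}2 .
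\end{equation}
If $w_{J,L}w_{J,L'}=0$, inequality \eqref{split} is trivial.

For distinct $i,j\notin J$, a quarter of the subsets $L$ satisfy $i\in L$ and $j\in L'$. Hence $\av_Lw_{J,L}w_{J,L'}=\frac14\pi_JT_J^2$. Also,
\[
\sum_J\av_Lr_{J,L}^2=\sum_J\av_Lr_{J,L'}^2=pD\,\Xi e^{-x}\le pD .
\]
Apply Minkowski's inequality to \eqref{split} for the norm $(\sum_J\av_L(\cdot)^2)^{1/2}$:
\[
\frac12\Big(\sum_J\pi_J|Q_J^{1/2}M_{\bar J}|^2\Big)^{1/2}\le\sqrt{2xpD}+\sqrt{pD}\le(1+\sqrt2)\sqrt{pDx}.
\]
By \eqref{est} and the Cauchy--Schwarz inequality, for all $v$ simultaneously,
\[
\big(v^\top(\tilde\theta-\theta)\big)^2\le v^\top\Sigma_*v\cdot\frac1D\sum_J\pi_J|Q_J^{1/2}M_{\bar J}|^2\le4(1+\sqrt2)^2px\;v^\top\Sigma_*v .
\]
The matrix $\Sigma_*\succeq\Sigma$ is invertible and $4(1+\sqrt2)^2<24$. Taking $v=\Sigma_*^{-1}(\tilde\theta-\theta)$ proves the first statement. The second follows because $\tr\Sigma_*\le p/H$ by Lemma \ref{alg}(2).
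\end{proof}

Theorem \ref{free} proves \eqref{intro}. It gives a confidence ellipsoid that involves no regularization and no prior scale, and that is equivariant under linear changes of the parameter. For $m=p+1$ its squared radius at level $1-\delta$ can be taken as $24p\log(p(p+1)/\delta)$ for $\delta\le1/2$.

\section{Unbounded observation time and strong consistency}

Now let $m\ge p$ independent trajectories be observed on $[0,t]$ with $t\to\infty$. We impose the following condition.

\begin{itemize}
\item[$(B)$] For every $i$ and every nonrandom $u\ne0$, $\ u^\top A_i(t)u\to\infty$ a.s.
\end{itemize}

This is weaker than $\lambda_{\min}(A_i(t))\to\infty$. For the scalar model of \cite{mish} it is the property proved there.

For identically distributed trajectories whose likelihood has the Girsanov form, $(B)$ is necessary. Indeed, if it fails for some $u$, then the likelihood ratio $\prod_i\exp\{u^\top M_i(t)-\frac12u^\top A_i(t)u\}$ has a positive limit with positive probability. The laws under $\theta$ and $\theta+u$ are then not singular, so no estimator is consistent at both points.

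Let $\lambda_1\ge\dots\ge\lambda_p$ denote the eigenvalues of a matrix. Let $k_i^*$ be the random number of eigenvalues of $A_i(t)$ that tend to infinity. Under $(B)$, $k_i^*\ge1$ a.s.

\begin{lemma}\label{tight}
Let $(B)$ hold. For $j\ge1$, let $\sigma_{ij}$ be a finite random time determined by the $i$th trajectory, with $\sigma_{ij}\to\infty$ a.s.\ as $j\to\infty$. Compute $D$ and $\Sigma$ from the matrices $A_i=A_i(\sigma_{ij})$, and put $h=\min_i\lambda_{k_i^*}(A_i)$. Then, as $j\to\infty$, $P(D>0)\to1$ and $h\tr\Sigma$ is bounded in probability.
\end{lemma}

\begin{proof}
Let $\Pi_i(t)$ be the projection on the top $k_i^*$ eigenvectors of $A_i(t)$. Let $N_i=\{u:\sup_tu^\top A_i(t)u<\infty\}$, and let $\Pi_i$ be the projection on $N_i^\perp$. We first check that $\Pi_i(t)\to\Pi_i$.

This is clear if $k_i^*=p$. Otherwise, let $u$ be a limit of unit vectors from $\ker\Pi_i(t_l)$, $t_l\to\infty$. Monotonicity gives $u^\top A_i(s)u\le\sup_t\lambda_{k_i^*+1}(A_i(t))<\infty$ for all $s$, so $u\in N_i$. On the other hand, $\dim N_i\le p-k_i^*$ by the minimax principle. Thus every limit point of the subspaces $\ker\Pi_i(t)$ equals $N_i$.

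Next, put $\psi(\varepsilon)=\max_i\sup_QP(\tr(Q\Pi_i)\le\varepsilon)$, where $Q$ runs over nonrandom nonnegative definite matrices of trace one. We claim that $\psi(\varepsilon)\to0$ as $\varepsilon\downarrow0$. If not, compactness and Fatou's lemma give $i$ and $Q$ with $P(\tr(Q\Pi_i)=0)>0$. A fixed nonzero vector from the range of $Q$ then belongs to $N_i$ with positive probability, contrary to $(B)$.

Since $A_i\succeq h\Pi_i(\sigma_{ij})$, any random $Q\succeq0$ independent of the $i$th trajectory satisfies
\begin{equation}\label{small}
P\big(\tr(QA_i)<\varepsilon h\tr Q\big)\le\psi(2\varepsilon)+P\big(\|\Pi_i(\sigma_{ij})-\Pi_i\|>\varepsilon\big).
\end{equation}
The last term tends to zero, and $h\to\infty$ a.s. Apply \eqref{small} to $Q=\mathsf Q(A_1,\dots,A_{i-1},I,\dots,I)$ for $i=1,\dots,p$. Apply it also to $Q=Q_J$ and one index $i\notin J$, for every $J$. Outside these finitely many events, \eqref{trace} gives $D\ge p!\,(\varepsilon h)^p$, and \eqref{cramer} gives $pD\ge\varepsilon h\sum_J\tr Q_J$, that is, $h\tr\Sigma\le p/\varepsilon$. Let first $j\to\infty$ and then $\varepsilon\downarrow0$.
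\end{proof}

Let $\tilde\theta(t)$, $D(t)$ and $\Sigma(t)$ be computed from all observations on $[0,t]$. Denote $\Lambda(t)=\sum_i\tr A_i(t)$ and $H(t)=\min_i\lambda_{\min}(A_i(t))$.

\begin{theorem}\label{weak}
Let $m\ge p$ and let $(B)$ hold. Then $\tilde\theta(t)\to\theta$ in probability, and
\[
\|\tilde\theta(t)-\theta\|^2_{\Sigma(t)^{-1}}=O(\log\log\Lambda(t))\quad\text{a.s.}
\]
In particular, $\tilde\theta(t)\to\theta$ a.s.\ on the event where $\log\log\Lambda(t)=o(H(t))$.
\end{theorem}

\begin{proof}
By Lemma \ref{tight} with nonrandom times, $P(D(t)>0)\to1$ and $\tr\Sigma(t)\to0$ in probability. Theorem \ref{level} with $\Gamma=I$ gives the first statement.

The process $D(t)$ is nondecreasing, so it is a.s.\ positive for large $t$. By \eqref{est} and the Cauchy--Schwarz inequality,
\[
\|\tilde\theta(t)-\theta\|^2_{\Sigma(t)^{-1}}\le\frac1{D(t)}\sum_J|Q_J(t)^{1/2}M_{\bar J}(t)|^2 .
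\]
Fix $J$ and condition on the trajectories in $J$. Then $Q(t)=Q_J(t)$ is a nonrandom, continuous, nondecreasing matrix function, and we may assume that it is not identically zero. Its range is a fixed subspace from some time $t_0$ on. Let $t_k$ be the first time after $t_0$ at which its determinant on this subspace has grown by the factor $2^k$. Then $Q(t_k)\preceq Q(t)\preceq2Q(t_k)$ for $t_k\le t<t_{k+1}$.

The pair $(M_{\bar J},A_{\bar J})$ satisfies the inequality in $(A)$ at every bounded stopping time. So Lemma \ref{exp} implies
\[
P\Big(\sup_t\big(|RM_{\bar J}(t)|-\tr(RA_{\bar J}(t)R^\top)\big)>y\Big)\le2e^{-y}.
\]
Use this for $R=2^{-l}Q(t_k)^{1/2}$, for all $l\in\mathbb Z$ and all $k\ge0$ with $t_k<\infty$. By a union bound, there is a.s.\ a finite $z$ such that, for all $l$, $k$ and $t\in[t_k,t_{k+1})$,
\[
2^{-l-1/2}|Q(t)^{1/2}M_{\bar J}(t)|\le4^{-l}pD(t)+2\log(2+k)+2\log(2+|l|)+z .
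\]
Here we used $\tr(Q(t_k)A_{\bar J}(t))\le T_J(t)\le pD(t)$.

Choose $4^l$ within a factor $4$ of $D(t)/\log\log\Lambda(t)$. Both $k$ and $|l|$ are $O(\log\Lambda(t))$, since $Q(t)$ and $D(t)$ are polynomials in the entries of the $A_i(t)$, and $D(t)$ is eventually bounded away from zero. Thus $|Q(t)^{1/2}M_{\bar J}(t)|^2=O(D(t)\log\log\Lambda(t))$, which proves the second statement. The last one follows from Lemma \ref{alg}(1).
\end{proof}

Theorem \ref{weak} replaces the logarithm in the condition of Lai and Wei by an iterated logarithm. To remove $\Lambda(t)$ altogether, we update the estimator less often.

A \emph{plan} consists of an integer $j\ge2$ and indices $k_1,\dots,k_m\in\{1,\dots,p\}$. It stops the $i$th trajectory when $\lambda_{k_i}(A_i(t))$ first reaches $2^j$. Call the plan available at time $t$ if all these stopping times are at most $t$ and the resulting $D$ is positive. Its cost is $\max\{2^{-j},\tr\Sigma\}\log j$. Only finitely many plans are available at any time. Let $\theta^*(t)$ be the polarized estimator of the cheapest available plan, with ties broken lexicographically, and let $\theta^*(t)=0$ if there is none.

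\begin{theorem}\label{strong}
Let $m\ge p$ and let $(B)$ hold. Then $\theta^*(t)\to\theta$ a.s.\ as $t\to\infty$. Moreover, a.s.\ on the event $H(t)\to\infty$,
\[
\limsup_{t\to\infty}\frac{H(t)\,|\theta^*(t)-\theta|^2}{\log\log H(t)}\le96p^2 .
\]
\end{theorem}

\begin{proof}
Fix a plan and an integer $l\in[0,j]$. Apply Theorem \ref{level} with $\Gamma=I$, $\rho^2=2^{-l}$ and $x=3\log j$ to the stopping times truncated at $t$, and let $t\to\infty$. The probability that the plan becomes available with
\[
\tr\Sigma\le2^{-l}\quad\text{and}\quad|\tilde\theta-\theta|^2\ge24p\,2^{-l}\log j
\]
is at most $2^pj^{-3}$. The sum over all plans and all $l$ is at most $\sum_jp^m(j+1)2^pj^{-3}<\infty$. By the Borel--Cantelli lemma, a.s.\ only finitely many of these events occur.

If a plan has cost $\varepsilon\le\log2$, choose $l\in[0,j]$ with $2^{-l-1}<\max\{2^{-j},\tr\Sigma\}\le2^{-l}$. We conclude that, apart from finitely many plans, $|\tilde\theta-\theta|^2\le48p\varepsilon$.

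Let $\varepsilon(t)$ be the least available cost. It is nonincreasing. By Lemma \ref{tight}, the plan $(j,k_1^*,\dots,k_m^*)$ becomes available with probability tending to one, and its cost tends to zero in probability as $j\to\infty$. Hence $\varepsilon(t)\to0$ a.s. The exceptional plans have positive costs, so they are not selected for large $t$. Thus $|\theta^*(t)-\theta|^2\le48p\,\varepsilon(t)$ for large $t$.

Finally, if $H(t)\ge4$, the plan with $j=\lfloor\log_2H(t)\rfloor$ and all $k_i=p$ is available at time $t$. By Lemma \ref{alg}(1), its cost is at most $p2^{-j}\log j\le2p\log\log_2H(t)/H(t)$. This gives the rate.
\end{proof}

\section{Fewer than $p$ trajectories}

Corollary \ref{cor} has no analogue for $p-1$ trajectories, even if the estimator is designed for the given equation. The construction below uses a continuous-time form of the example of Lai and Wei \cite{lw}, with a separate nuisance parameter for each trajectory. For one trajectory in discrete time, a logarithmic minimax bound is due to \cite{kham}.

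\begin{theorem}\label{lower}
Let $p\ge2$, $m=p-1$ and $H>0$. For every $\kappa\ge\kappa_0(p)$ there exist an equation \eqref{sde} with degenerate $b$, initial points and a nonrandom horizon such that any estimator $\bar\theta$ based on the $m$ independent trajectories satisfies
\[
\sup_\theta P_\theta\Big(HI\preceq A_i\preceq\kappa HI\text{ for all }i,\ \ H|\bar\theta-\theta|^2\ge\frac{\log\kappa}{16}\Big)\ge\frac13 .
\]
\end{theorem}

\begin{proof}
Put $T=\sqrt\kappa$. Rescaling the parameter does not affect the statement, so we may take $H=\frac12\log T$. Write $\theta=(\beta,\gamma)\in\R^m\times\R$. Let the $i$th trajectory consist of a scalar process $Y$ and an $m$-dimensional process $Y'$ on $[0,T]$, both started at zero, with
\[
dY_t=\Big(\sqrt T\,e_i^\top\beta+\frac{\gamma Y_t}{1+t}\Big)dt+dW_t,\qquad dY'_t=\sqrt{H/T}\,\beta\,dt+dW'_t .
\]
Here $e_i$ is the $i$th coordinate vector. Adding $t$ and $e_i$ to the state turns this into one homogeneous equation with $m$ initial points.

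Let $\mathbb P_0$ be the joint law of the trajectories for $\theta=(0,1)$. Let $\mathbb P_1$ be the mixture of their joint laws over $\theta=(\eta/\sqrt T,0)$, where $\eta$ is standard normal in $\R^m$. Under $\mathbb P_0$ we have $Y_t=(1+t)\int_0^t(1+s)^{-1}dW_s$. Under $\mathbb P_1$ we have $Y_t=\eta_it+W_t$. In both cases the $m$ processes $Y$ are independent, centered and Gaussian, with covariance $st+s\wedge t$.

Hence removing the drift of the processes $Y'$ turns $\mathbb P_1$ into $\mathbb P_0$. Given $\eta$, this removal has relative entropy $mH|\eta|^2/(2T)$. By Pinsker's inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero as $T\to\infty$.

Let $G$ be the event that $HI\preceq A_i\preceq\kappa HI$ for all $i$. Under $\mathbb P_1$,
\[
\frac{Y_t}{1+t}=\eta_i+y_t,\qquad y_t=\frac{W_t-\eta_i}{1+t}.
\]
In the time scale $\log(1+t)$, the process $\sqrt{1+t}\,y_t$ is a stationary Ornstein--Uhlenbeck process of variance one. The ergodic theorem and Minkowski's inequality give
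\begin{equation}\label{ou}
\frac1{\log T}\int_0^Ty_t^2dt\to1\ \text{ a.s.},\qquad E\Big(\int_0^Ty_tdt\Big)^2\le4T .
\end{equation}
Therefore $S_T=\min_\alpha\int_0^T(y_t-\alpha)^2dt$ satisfies $S_T/\log T\to1$ in probability. For $u=(u',u_p)\in\R^m\times\R$,
\[
u^\top A_iu=\int_0^T\big(\sqrt T\,e_i^\top u'+u_p(\eta_i+y_t)\big)^2dt+H|u'|^2\ge S_Tu_p^2+H|u'|^2 .
\]
Also $\tr A_i=T^2+O_P(T)$. Thus $\mathbb P_1(G)\to1$.

Let $\bar\gamma$ be the last coordinate of $\bar\theta$. Uniformly over estimators,
\[
\mathbb P_0\big(G,\ |\bar\gamma-1|\ge\tfrac12\big)+\mathbb P_1\big(G,\ |\bar\gamma|\ge\tfrac12\big)\ge\mathbb P_1(G)-o(1)=1-o(1).
\]
For large $T$ one of the two terms exceeds $\frac13$. So $P_\theta(G,\ |\bar\theta-\theta|\ge\frac12)\ge\frac13$ for some $\theta$. It remains to note that $H/4=\frac1{16}\log\kappa$.
\end{proof}

The trajectories can also be made identically distributed. Draw the initial point of each one uniformly from the $m$ points above. All of them are distinct with probability $m!/m^m\ge e^{-p}$, and the proof applies on this event. The theorem then holds with $e^{-p}/3$ in place of $1/3$.

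The order $\log\kappa$ is exact. By the method of mixtures \cite{dls}, \cite{aps}, with probability at least $1-e^{-x}$,
\[
M_1^\top(A_1+HI)^{-1}M_1\le\log\det(I+A_1/H)+2x .
\]
If also $HI\preceq A_1\preceq\kappa HI$, this gives $H|A_1^{-1}Z_1-\theta|^2\le2p\log(1+\kappa)+4x$. Thus, for fixed $p$ and $m$ and information between $H$ and $\kappa H$, the worst-case squared error has order $H^{-1}\log\kappa$ when $m<p$. When $m\ge p$ it is at most of order $H^{-1}$.

\section{Some examples}

\begin{itemize}
\item[(i)] \emph{The ergodic case.} Suppose that $A_i(t)/t$ converges in probability to the same nonrandom positive definite matrix $G$ for all $i$. The coefficient of $M_i(t)$ in \eqref{est} is then $(mtG)^{-1}+o_P(1/t)$. Hence $\sqrt t(\tilde\theta(t)-\hat\theta(t))\to0$ in probability, and polarization loses no asymptotic efficiency.

\item[(ii)] \emph{One scalar trajectory.} Let $X$ be a scalar strong Markov diffusion with $X_0=x_0$ and $\limsup_tX_t=+\infty$ a.s. Its pieces between the first passage times of fixed levels $x_0<x_1<\dots<x_m$ are independent and satisfy $(A)$. In this case Section 3 applies to a single path, recurrent or transient.

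\item[(iii)] \emph{Discrete time.} Let $y_k=x_k^\top\theta+\varepsilon_k$, where $x_k$ is predictable and $E(e^{\lambda\varepsilon_k}\mid\mathcal F_{k-1})\le e^{\lambda^2/2}$ for all $\lambda$. For independent runs, each stopped by its own rule, the sums $A=\sum x_kx_k^\top$ and $M=\sum x_k\varepsilon_k$ satisfy $(A)$. Theorems \ref{level} and \ref{free} therefore hold in adaptive linear regression, even when the rules that choose $x_k$ are unknown.

\item[(iv)] \emph{The standard estimator fails for every $m$.} Let $p=2$ and $\theta=(\beta,\gamma)$. Let a fair coin in the initial state assign each trajectory one of the equations
\[
dY_t=\Big(\beta+\frac{\gamma Y_t}{1+t}\Big)dt+dW_t,\qquad dY'_t=\sqrt{g'(t)}\,\theta\,dt+dW'_t ,
\]
where $g(t)=\sqrt{\log(e+t)}$. Take $\theta=(0,1)$. As in Section 5, a trajectory of the first type can be written as $Y_t=\eta t+B_t$, with a Wiener process $B$ and an independent standard normal $\eta$. Put $y_t=(B_t-\eta)/(1+t)$. By \eqref{ou}, $\lambda_{\min}(A_i(t))\to\infty$ a.s.\ for the first type, and the same is clear for the second. So Theorems \ref{weak} and \ref{strong} apply.

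With positive probability exactly one trajectory is of the first type. In the variables $\alpha=\beta+(\gamma-1)\eta$ and $\gamma$, its log-likelihood is, up to a constant,
\[
\int_0^t(\alpha+\gamma y_s)dB_s-\frac12\int_0^t(\alpha+\gamma y_s)^2ds .
\]
By \eqref{ou}, the normal equations have diagonal coefficients asymptotic to $t$ and $\log t$, and off-diagonal coefficient $O_P(\sqrt t)$. Their right-hand sides are $O_P(\sqrt t)$ and $O_P(\sqrt{\log t})$. The other trajectories add $O_P(\sqrt{\log t})$ to each of these quantities. On this event the standard estimator of $\gamma$ therefore tends to $0$ in probability, although $\gamma=1$.
\end{itemize}

\end{document}
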